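# When Does DropEdge Tackle Over-Smoothing? A Dichotomy for General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** DropEdge removes random edges while a graph convolutional network (GCN) is trained, with the aim of delaying over-smoothing. Its spectral theory rests on the expected adjacency matrix, which is the same whether one mask is shared by all layers or each layer draws its own. We analyze the random networks themselves and prove that these two variants have opposite effects. With a shared mask, on every graph, the expected sum of the $k$ largest eigenvalues of the propagation matrix is nondecreasing in the dropping rate, for every $k$. With layer-wise masks, the noise itself causes rank collapse. On every bounded-degree graph with $N$ nodes and no component smaller than three nodes, $L$ propagation steps leave an effective rank of $O(1+N\log N/L)$, whatever the spectral gap or the number of components. This is optimal up to the logarithm. On cycles and two-dimensional tori, the numerical rank falls to $N^{o(1)}$ at logarithmic depth, which takes polynomial depth without DropEdge.

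## 1 Introduction

Graph convolutional networks [3] represent a node by repeatedly averaging over its neighborhood. Additional layers bring in more distant nodes, but they also drive the representations toward a subspace that records only degrees and connected components [4], [5]. This effect is called *over-smoothing*.

DropEdge [2] counters it by deleting each edge with probability $p$ and re-normalizing the remaining graph. Huang et al. [1] give two supporting results. The absolute eigenvalues of the re-normalized *expected* adjacency matrix lie between two increasing functions of $p$, and deleting edges cannot reduce the number of components. They also consider a layer-wise variant, which draws a new mask in each layer.

The network, however, never propagates with the expected matrix. Re-normalization is nonlinear, and a deletion can enlarge a normalized spectral gap [13]. The expected matrix also cannot distinguish the two variants. Two questions therefore remain: *does the actual random deletion slow over-smoothing on every graph?* and *does it matter whether the layers share a mask?*

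We answer the first question by an exact inequality for the upper end of the spectrum. The self-loop in the GCN normalization supplies just the slack that the proof needs.

The second question leads to our main result. Independent masks make the total weight of each region of the graph fluctuate, until a few regions dominate all the others. This mechanism requires no communication between the regions, so bottlenecks do not stop it. The difficulty is that the competing regions are random and change with depth. We handle this by finding local mask patterns in which one edge acts as a positive rank-one switch, and bounding the combined effect of all switches by a martingale inequality.

Our contributions are the following.

- For one-shot DropEdge, we prove that the expected spectrum increases with $p$ in the weak majorization order, on every graph (Theorem 1).
- For layer-wise DropEdge, we prove a contraction bound for ReLU networks (Theorem 2) and a scale-invariant collapse law for the propagation operator (Theorem 3). Neither involves the spectral gap, and the collapse law is sharp up to a factor $\log N$ in depth.
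- On tori of dimension one and two, we show that layer-wise DropEdge accelerates the loss of numerical rank exponentially (Theorem 4).

## 2 Related Work

**Deep GCNs.** Li et al. [4] identified over-smoothing. Oono and Suzuki [5] bounded its rate for ReLU networks, and [1] extended the bound to biases, residual connections and APPNP [6]. These rates depend on the spectral gap. Since a shrinking norm can be mistaken for smoothing, later work measures the rank of the representations instead [8], [9].

**Random edge dropping.** Cai and Wang [10] studied its effect on eigenvalues and Dirichlet energy experimentally. Han et al. [11] compared layer-wise samplers through their mean number of edges. Singh et al. [12] used expected propagation matrices, with row normalization, to study long-range sensitivity.

For the unnormalized Laplacian, every deletion lowers the spectrum; see [15] for the resulting monotonicity of return probabilities. This fails after normalization, a form of Braess's paradox [13] that has been used for graph pruning [14]. Theorem 1 shows that, with the GCN normalization, the paradox never occurs on average.

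**Other related works.** A product of independent nonnegative matrices defines a directed polymer [16], a model studied on general infinite graphs in [17]. Forcing fluctuations through many local perturbations is an idea of Wehr and Aizenman [18] and Newman and Piza [19]. Our martingale step is modeled on the inequality of O'Donnell and Servedio [20]. We know of no earlier collapse bound of this kind that is uniform over graphs. The proof of Theorem 4 combines two classical mechanisms: low-dimensional intermittency [21] and freezing in the random energy model [22].

## 3 Preliminaries

### 3.1 Graph notation and measures of collapse

Let $G$ be a simple undirected graph with $N$ nodes, adjacency matrix $A$, degrees $d_v$ and degree matrix $D$. Put
$$\hat D=D+I,\qquad \hat A=\hat D^{-1/2}(A+I)\hat D^{-1/2}.$$
The eigenvalues of $\hat A$, with multiplicity, are $1=\lambda_1\ge\dots\ge\lambda_N>-1$. Let $e_1,\dots,e_N$ be corresponding orthonormal eigenvectors. The eigenspace of $1$ is spanned by the restrictions of $\hat D^{1/2}\mathbf 1$ to the components [5].

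**Definition 1 (Numerical rank).** For a nonzero matrix $M$, let $\operatorname{nr}(M)=\|M\|_F^2/\|M\|_2^2$.

**Definition 2 (Excess over rank $K$).** Let $M$ be nonnegative with positive diagonal, and set
$$Z=\mathbf 1^\top M\mathbf 1,\qquad \rho=\frac{M\mathbf 1}{Z},\qquad \phi=\frac{M^\top\mathbf 1}{Z},\qquad g_v(j)=\frac{M(v,j)}{(M\mathbf 1)(v)}.$$
For $K\ge1$, define
$$\mathcal E_K(M)=\sum_v\rho(v)\sum_j\big(g_v(j)-K\phi(j)\big)_+\in[0,1].$$

Here $g_v$ is the influence distribution of node $v$ [7], and each node is weighted by its share $\rho(v)$ of the total mass. Both measures are unchanged when $M$ is rescaled.

The quantity $2\mathcal E_1(M)$ is the relative entrywise $\ell_1$ distance from $M$ to the rank-one matrix $Z\rho\phi^\top$. For general $K$, capping the entries of $M/Z$ at $K\rho(v)\phi(j)$ removes mass $\mathcal E_K$. Dividing the capped entries by $\sqrt{\rho(v)\phi(j)}$ gives a matrix with squared Frobenius norm at most $K$ and operator norm at least $1-\mathcal E_K$. We therefore say that the *effective rank* is at most $K$ when $\mathcal E_K$ is small.

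### 3.2 Variants of DropEdge

A GCN computes $H_l=\sigma(\hat A_lH_{l-1}W_l+b_l)$, where $\sigma$ is ReLU. Let $q=1-p$. Let $G_p$ keep each edge of $G$ independently with probability $q$, and let $\hat A(G_p)$ be its normalized matrix, computed from its own degrees.

**One-shot DropEdge.** All $\hat A_l$ equal a single sample of $\hat A(G_p)$.

**Layer-wise DropEdge.** The $\hat A_l$ are independent samples.

In both cases the propagation operator is $M_L=\hat A_L\cdots\hat A_1$. A linear GCN without biases outputs $M_LH_0W_1\cdots W_L$, whatever its weights.

## 4 Analyses

We treat the two variants in turn. All proofs are in the appendices.

### 4.1 One-shot DropEdge alleviates over-smoothing

**Theorem 1 (Spectral monotonicity).** For every graph, every $p\in[0,1]$ and every $k\le N$,
$$\mathbb E\sum_{i\le k}\big(1-\lambda_i(G_p)\big)\le\sum_{i\le k}\big(1-\lambda_i(G)\big)\Big(1-\sum_v p^{d_v+1}e_i(v)^2\Big).\tag{1}$$
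Moreover, $\mathbb E\sum_{i\le k}\lambda_i(G_p)$ is nondecreasing in $p$. So is $\mathbb E\operatorname{tr}\chi(\hat A(G_p))$ for every convex nondecreasing $\chi:[-1,1]\to\mathbb R$.

**Remark 1.** For $k=2$, the expected gap $1-\lambda_2$ never increases with $p$. A new component contributes an eigenvalue $1$, so the theorem covers both effects considered in [1]: slower convergence and a larger limiting subspace.

**Remark 2.** The expected numerical rank is nondecreasing in $p$ for the residual propagation $(I+\hat A)^L$ at every depth. The same holds for the APPNP limit $\beta(I-(1-\beta)\hat A)^{-1}$. For $\hat A^L$, odd powers have nonnegative trace, which gives
$$\mathbb E\operatorname{nr}\big(\hat A(G_p)^L\big)\ge\sum_i(\lambda_i)_+^{2L}\ge\tfrac12\sum_i|\lambda_i|^{2L+1}\ge\tfrac12\operatorname{nr}(\hat A^{L+1}).$$

### 4.2 Layer-wise DropEdge causes collapse

In this subsection the masks are independent and $0<p<1$. We assume that $G$ has maximum degree at most $\Delta$ and that every component has at least three nodes. Smaller components must be excluded because their normalized matrices are always doubly stochastic.

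**Theorem 2 (Gap-free contraction).** There is $\kappa=\kappa(p,\Delta)<1$ with the following property. If $\|W_l\|_2\le s$ for all $l$, then two inputs passed through the same ReLU GCN, with the same masks, satisfy
$$\mathbb E\|H_L-H'_L\|_F^2\le(s\kappa)^{2L}\|H_0-H_0'\|_F^2 .$$

Thus, for $s\le1$, even the information in the limiting subspace of [1], [5] is lost at a rate independent of $N$. Larger weights could restore the scale of the signal. The next theorem shows that the propagation operator also loses rank, which no rescaling can restore.

**Theorem 3 (General collapse theorem).**

(a) There is $C=C(p,\Delta)$ such that, for every such graph, every $L\ge1$ and every $1\le K\le N$,
$$\mathbb E\,\mathcal E_K(M_L)\le\frac{C}{\log\!\big(2+\frac{KL}{N\log N}\big)}.$$

(b) There are absolute constants $p_0,c>0$ such that, for $p\le p_0$ and every integer $K\ge1$, some arbitrarily large 3-regular graphs satisfy $\mathbb E\,\mathcal E_K(M_L)\ge\frac12$ for all $L\le cN/K$.

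**Remark 3.** At any fixed accuracy, the effective rank is $O(1+N\log N/L)$. In particular, $M_L$ is nearly rank one after $O(N\log N)$ layers. Without DropEdge this takes $\Omega(N^2)$ layers on a cycle, and never happens on two disjoint copies of a graph.

On particular graphs the collapse comes far earlier.

**Theorem 4 (Collapse at logarithmic depth).** Let $G$ be the torus $(\mathbb Z/n\mathbb Z)^d$, with $d\in\{1,2\}$ and $N=n^d$. There is $A_0(p)$ such that, for every fixed $A>A_0(p)$ and $L=\lfloor A\log N\rfloor$,
$$\frac{\log\operatorname{nr}(M_L)}{\log N}\longrightarrow0\quad\text{in probability as }n\to\infty .$$

### 4.3 Discussions

**Symmetric vs. row normalization.** Theorems 2–4 use the symmetric normalization analyzed in [1]. With $\hat D^{-1}(A+I)$, row sums stay equal to one and separate components cannot compete. Theorem 1 holds for both normalizations, since their spectra agree.

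**Rank collapse vs. node-wise alignment.** Both of our measures give little weight to nodes with small representations. We do not claim that the rows become equal after each is normalized separately. That would be false on disconnected graphs.

**Training vs. testing.** The theorems describe propagation while DropEdge is active, and Theorems 3 and 4 concern its linear part. They make no claim about the test accuracy of trained networks. The constants in Theorem 3(a) are large, and we do not expect its outer logarithm to be optimal.

## 5 Comparison on the Cycle

The table compares the three models on the $N$-cycle, for fixed $p\in(0,1)$.

| Model | Numerical rank at depth $\lfloor A\log N\rfloor$ | Depth for $\mathbb E\,\mathcal E_1\le\varepsilon$, with $\varepsilon$ small |
|---|---|---|
| No DropEdge | $N^{1-o(1)}$ | $\Omega(N^2)$ |
| One-shot | at least $p^2N$ in expectation | never |
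| Layer-wise | $N^{o(1)}$ | $O(N\log N)$ |

Without DropEdge, each row of $M_L$ is a probability vector on at most $2L+1$ nodes, so $\operatorname{nr}(M_L)\ge N/(2L+1)$. By Chebyshev's inequality, each row has mass at least $5/6$ within distance $2\sqrt L$. Hence $\mathcal E_1\ge5/6-(4\sqrt L+1)/N$.

With a shared mask, $p^2N$ nodes are isolated in expectation, and $N/3\le Z\le N$. This gives the rank bound, and also $\mathbb E\,\mathcal E_1\ge p^2(1-3/N)$ at every depth. The last row follows from Theorems 3 and 4.

## 6 Conclusion

A shared DropEdge mask moves the expected spectrum toward slower smoothing on every graph. Independent masks, with symmetric re-normalization, create a source of rank collapse that acts regardless of the spectral gap. Since the two variants have the same expected adjacency matrix, that matrix cannot determine their effect on over-smoothing. It remains open whether Theorem 1 holds without self-loops, and whether Theorem 3 holds for the numerical rank of $M_L$ itself.

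## Appendix A: Proof of Theorem 1

Let $\mathcal L=D-A$, and let $F$ have columns $\hat D^{-1/2}e_i$ for $i\le k$. Then
$$F^\top\hat DF=I,\qquad F^\top\mathcal LF=\operatorname{diag}(1-\lambda_i)_{i\le k}.$$
Write $\mathcal L_p$, $\hat D_p$ and $d_v^p$ for the corresponding quantities of $G_p$.

The columns of $\hat D_p^{1/2}F(F^\top\hat D_pF)^{-1/2}$ are orthonormal. The sum of the $k$ smallest eigenvalues of a symmetric matrix is at most its trace on any $k$-dimensional subspace (Ky Fan). Applied to $I-\hat A(G_p)=\hat D_p^{-1/2}\mathcal L_p\hat D_p^{-1/2}$, this gives
$$\sum_{i\le k}(1-\lambda_i(G_p))\le\operatorname{tr}\big[(F^\top\hat D_pF)^{-1}F^\top\mathcal L_pF\big].$$
The Gram matrix of $[\hat D_p^{1/2}F,\ \hat D_p^{-1/2}\hat DF]$ has off-diagonal blocks $I$. Its Schur complement is positive semidefinite, so
$$(F^\top\hat D_pF)^{-1}\preceq F^\top\hat D\hat D_p^{-1}\hat DF .$$
With $f_v$ denoting row $v$ of $F$, we obtain
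$$\sum_{i\le k}(1-\lambda_i(G_p))\le\sum_v\sum_{xy\in E(G)}(d_v+1)^2\,\frac{\mathbf 1\{xy\text{ kept}\}}{d_v^p+1}\,\langle f_v,f_x-f_y\rangle^2 .$$
Conditioning on keeping an edge can only increase $d_v^p$. The binomial formula therefore gives
$$\mathbb E\frac{\mathbf 1\{xy\text{ kept}\}}{d_v^p+1}\le q\,\mathbb E\frac1{d_v^p+1}=\frac{1-p^{d_v+1}}{d_v+1}.$$
Finally,
$$(d_v+1)\sum_{xy\in E(G)}\langle f_v,f_x-f_y\rangle^2=\sum_{i\le k}(1-\lambda_i)e_i(v)^2 .$$
This proves (1).

By (1), every initial sum of the decreasing sequence $(\mathbb E\lambda_i(G_p))_i$ is at least the corresponding sum of $(\lambda_i(G))_i$. This order, weak majorization, is respected by sums of convex nondecreasing functions [23]. Together with Jensen's inequality, it yields
$$\sum_i\chi(\lambda_i(G))\le\sum_i\chi(\mathbb E\lambda_i(G_p))\le\mathbb E\sum_i\chi(\lambda_i(G_p)).$$
For $p'>p$, one obtains $G_{p'}$ by applying DropEdge to $G_p$ at rate $(p'-p)/q$. Applying these inequalities conditionally on $G_p$ proves both monotonicity claims. ∎

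## Appendix B: Proof of Theorem 2

In Appendices B and C, the positive constants $c,C$ depend only on $p$ and $\Delta$, and may change between occurrences.

**Cells.** We partition the nodes into *cells*, each spanned by a tree of $G$ with between $3$ and $m=2\Delta+3$ nodes. To do so, root a spanning tree of each component and repeatedly cut off a lowest subtree with at least three nodes. Such a subtree has at most $2\Delta+1$ nodes. Attach the final remainder, of at most two nodes, to the last subtree removed.

Fix a path $x,y,z$ in the tree of each cell. Only finitely many such marked trees occur, so all constants below are uniform over cells.

**Contraction.** Fix $f\in\mathbb R^N$, and let $\hat A$ be the matrix of one random layer. If all edges leaving a cell $S$ are dropped, then $\hat A$ has a diagonal block $\hat A_S$. Every block is a contraction, so
$$\|f\|^2-\|\hat Af\|^2\ge\sum_{S\text{ cut off}}\big(\|f_S\|^2-\|\hat A_Sf_S\|^2\big).$$
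Each pattern on the edges touching $S$ has probability at least $c$. A term on the right vanishes only if $\hat A_Sf_S=f_S$.

For the patterns consisting of one tree edge, these equations force $f_S$ to be constant. For the pattern $\{xy,yz\}$, they force $(f_x,f_y,f_z)$ to be proportional to $(\sqrt2,\sqrt3,\sqrt2)$. Together they force $f_S=0$. The expected contribution of $S$ is therefore a positive definite quadratic form, and is at least $c\|f_S\|^2$.

Summing over cells gives $\mathbb E\|\hat Af\|^2\le\kappa^2\|f\|^2$ with $\kappa<1$. Since ReLU is 1-Lipschitz,
$$\|H_l-H_l'\|_F\le s\|\hat A_l(H_{l-1}-H'_{l-1})\|_F .$$
The matrix $\hat A_l$ is independent of the earlier layers, and the theorem follows by induction. ∎

## Appendix C: Proof of Theorem 3(a)

**Lemma 1 (A positive switch).** There is $k=k(\Delta)$ with the following property. For each cell, one can prescribe the states of all edges touching it during $k$ layers, except for the state $\xi\in\{0,1\}$ of one internal edge in one layer, so that the cell is cut off throughout and its product matrix $B^\xi$ satisfies
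$$B^1-B^0=ab^\top,\qquad B^0\ge c\,ab^\top\ \text{ entrywise}.$$
Here all entries of $a$ and $b$ on the cell lie in $[c,C]$.

*Proof.* Let $E_1,E_2,P,T$ be the normalized matrices on the cell when the kept edges are $\{xy\}$, $\{yz\}$, $\{xy,yz\}$ and the whole tree, respectively. Let $\delta=(1,-1,0)$ on $(x,y,z)$, extended by zero. Then
$$E_1=I-\tfrac12\delta\delta^\top,\qquad E_1E_2\delta=(\tfrac14,\tfrac14,-\tfrac12).$$
On $\{x,y,z\}$, the powers of $P$ converge to the projection onto $(\sqrt2,\sqrt3,\sqrt2)$. This vector has inner product $\sqrt2-\sqrt3<0$ with $\delta$, and $(\sqrt3-\sqrt2)/4>0$ with $E_1E_2\delta$. Hence, for an absolute constant $r$, we have $P^r\delta<0$ and $P^rE_1E_2\delta>0$ on these three nodes. Both vectors vanish elsewhere.

Take the $k=2m+2r+3$ layers whose product is
$$B^\xi=T^mP^r\,E_1^{\,\xi}\,E_2E_1P^rT^m .$$
Then $B^1-B^0=ab^\top$ with $a=-\frac12T^mP^r\delta$ and $b=T^mP^rE_1E_2\delta$. Since $T^m$ is entrywise positive, so are $a$, $b$ and $B^0$. ∎

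**Notation.** We work with a network of depth $L+k$, and let $M,Z,\phi$ refer to it. It contains $n=\lfloor L/k\rfloor+1$ consecutive *blocks* of $k$ layers. A cell is *armed* in a block if it follows the prescription of Lemma 1. A node is armed if its cell is. In a given block, any one or two nodes are armed with probability at least $c$.

Each pair $i=(\text{block},\text{cell})$ has a switch $\xi_i\sim\operatorname{Bernoulli}(q)$. Which cells are armed does not depend on the switches.

For a given block, write $M=UBY$, where $B$ is the product within the block. Put $u=Y\mathbf 1$ and $w=U^\top\mathbf 1$, and let $g_v=Y(v,\cdot)/u_v$. For probability vectors $g$, define
$$f^K_\phi(g)=\sum_j(g(j)-K\phi(j))_+ .$$
This function is convex, is 1-Lipschitz in $\ell_1$, and takes values in $[0,1]$.

**Step 1: The effect of one switch.** For an armed pair $i$, extend $a,b$ by zero and put
$$z_i=(w^\top a)(b^\top u),\qquad \bar g_i=\frac{Y^\top b}{b^\top u}.$$
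Superscripts $0,1$ indicate the value of $\xi_i$, with all other edges fixed. Lemma 1 gives
$$Z^1=Z^0+z_i,\qquad \phi^1=(1-\alpha)\phi^0+\alpha\bar g_i,\qquad \phi^0\ge c\frac{z_i}{Z^0}\bar g_i,\tag{2}$$
where $\alpha=z_i/Z^1$. Define
$$\Gamma_i=\sum_j\Big[\min\Big(\phi^1(j),\frac{\bar g_i(j)}K\Big)-\min\Big(\phi^0(j),\frac{\bar g_i(j)}K\Big)\Big].$$
We claim that, for either value of $\xi_i$,
$$\Gamma_i\ge c\,\frac{z_i}Z\,f_\phi^K(\bar g_i).\tag{3}$$

Fix a coordinate and omit it from the notation. If $\phi^0\ge\bar g_i/K$, then also $\phi^1\ge\bar g_i/K$, and the coordinate contributes zero to both sides.

Otherwise $\phi^1\ge\phi^0$, and its contribution to $\Gamma_i$ is
$$\min\big(\alpha(\bar g_i-\phi^0),\ \bar g_i/K-\phi^0\big)\ge\min(\alpha,1/K)\,(\bar g_i-K\phi^0).$$
In this case the last part of (2) forces $z_i/Z^0\le C/K\le C$. Both $\alpha$ and $1/K$ are therefore at least $cz_i/Z^0\ge cz_i/Z$. Also $\bar g_i-K\phi^0\ge(\bar g_i-K\phi)_+$. This proves (3).

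**Step 2: The combined effect is small.** For an input node $j$ and a level $\theta\in[0,1]$, let
$$\eta_i=\mathbf 1\{i\text{ armed},\ \bar g_i(j)>K\theta\},\qquad S=\sum_i\eta_i(\xi_i-q),\qquad V=\sum_i\eta_i .$$
Let $\mathcal A$ be the event $\{\phi(j)>\theta\}$. Since $\eta_i$ does not depend on $\xi_i$,
$$\mathbb E[\mathbf 1_{\mathcal A}\eta_i(\xi_i-q)]=pq\,\mathbb E\big[\eta_i\big(\mathbf 1\{\phi^1(j)>\theta\}-\mathbf 1\{\phi^0(j)>\theta\}\big)\big].$$
Summing and integrating gives
$$pq\,\mathbb E\sum_{i\text{ armed}}\Gamma_i=\sum_j\int_0^1\mathbb E[\mathbf 1_{\mathcal A}S]\,d\theta .\tag{4}$$

Reveal all other edge states first, and then the switches in block order. Each $\eta_i$ is known before $\xi_i$, because $\bar g_i$ depends only on earlier blocks. Hoeffding's lemma gives $\mathbb E\exp(\tau S-\tau^2V/8)\le1$ for every $\tau>0$. Jensen's inequality, applied conditionally on $\mathcal A$, then gives
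$$\mathbb E[\mathbf 1_{\mathcal A}S]\le\frac\tau8\,\mathbb EV+\frac1\tau\,\mathbb P(\mathcal A)\log\frac1{\mathbb P(\mathcal A)} .$$

Each $\bar g_i$ sums to one, so $\sum_j\int_0^1V\,d\theta\le nN/K$. Likewise $\sum_j\int_0^1\mathbb P(\mathcal A)\,d\theta=1$. The pairs $(j,\theta)$ have total measure $N$, so concavity bounds the integrated entropy term by $\log N$. Optimizing $\tau$ and using (3) and (4), we obtain
$$\mathbb E\sum_{i\text{ armed}}\frac{z_i}Zf^K_\phi(\bar g_i)\le C\sqrt{\frac{nN\log N}K}.\tag{5}$$

**Step 3: From cells to nodes.** Fix all masks, and give a path $(X_0,\dots,X_{L+k})$ probability $Z^{-1}\prod_l\hat A_l(X_l,X_{l-1})$. This defines a Markov chain.

For block $t$, let $X_{\rm in}$ and $X_{\rm out}$ be the positions at its two ends. Then $g_v$ is the law of $X_0$ given $X_{\rm in}=v$. Let $g_x^{\rm out}$ be its law given $X_{\rm out}=x$, and put
$$\varepsilon_t=\sum_{x,v}\frac{w_xB(x,v)u_v}{Z}\,\|g_v-g_x^{\rm out}\|_1 .$$
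Write $\mathsf H$ for entropy under the path measure. Pinsker's inequality and the Markov property give
$$\varepsilon_t^2\le2\big[\mathsf H(X_0\mid X_{\rm out})-\mathsf H(X_0\mid X_{\rm in})\big].$$
These differences telescope, so $\sum_t\varepsilon_t\le\sqrt{2n\log N}$.

For an armed pair, $\bar g_i=\sum_v\beta_vg_v$ with $\beta_v=b_vu_v/b^\top u$. For every $x$, the triangle inequality gives
$$\sum_v\beta_v\|g_v-\bar g_i\|_1\le2\sum_v\beta_v\|g_v-g_x^{\rm out}\|_1 .$$
Multiply by $w_xa_x(b^\top u)/Z$ and sum over $x$. Since $a_xb_v\le CB(x,v)$, summing over the armed cells of block $t$ yields
$$\sum_i\frac{z_i}Z\sum_v\beta_v\|g_v-\bar g_i\|_1\le C\varepsilon_t .$$

Also $z_i\beta_v\ge c\,w_vu_v$ for $v$ in the cell. Combine these estimates with (5), the Lipschitz property of $f^K_\phi$, and $K\le N$. Averaging over the $n\ge L/k$ blocks, we find a deterministic block $t$ for which
$$\mathbb E\sum_{v\text{ armed}}\frac{w_vu_v}Zf^K_\phi(g_v)\le Cx_K^{-1/2},\qquad x_K:=\frac{KL}{N\log N}.\tag{6}$$

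**Step 4: Deleting the block.** The matrix $M'=UY$ has the law of $M_L$ and is independent of block $t$. Its total mass is $Z'=w^\top u$. Put $\pi(v)=w_vu_v/Z'$. The normalized column sums of $M'$ are $\phi'=\sum_v\pi(v)g_v$. Its normalized rows are mixtures of the $g_v$, so convexity gives, for every $K'\ge1$,
$$\mathcal E_{K'}(M')\le\sum_v\pi(v)f^{K'}_{\phi'}(g_v).\tag{7}$$

Let $R=Z/Z'$. The diagonal entries of $B$ show that $R\ge(\Delta+1)^{-k}$. Writing $Z_l$ for the total mass at depth $l$, we also have
$$\mathbb E\log R=\mathbb E\log Z_{L+k}-\mathbb E\log Z_L\le k\log(\Delta+1),$$
because appending a layer multiplies the mass by at most $\Delta+1$. Markov's inequality for $\log R+k\log(\Delta+1)\ge0$ gives $\mathbb P(R>y)\le C/\log y$ for $y>1$.

For $x_K>2$, split according to whether $R\le x_K^{1/4}$ and apply (6). This gives
$$\mathbb E\sum_{v\text{ armed}}\pi(v)f_\phi^K(g_v)\le\frac C{\log(2+x_K)}.\tag{8}$$
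The sum is at most one, so (8) also holds for $x_K\le2$.

**Step 5: Conclusion.** First let $K=1$, so that $f^1_\phi(g)=\frac12\|g-\phi\|_1$. The armed set is independent of $\pi$ and of the $g_v$. By (7),
$$\begin{aligned}
\mathbb E\,\mathcal E_1(M')&\le\mathbb E\sum_{v,v'}\pi(v)\pi(v')\|g_v-g_{v'}\|_1\\
&\le C\,\mathbb E\sum_{v,v'\text{ armed}}\pi(v)\pi(v')\|g_v-g_{v'}\|_1\\
&\le 2C\,\mathbb E\sum_{v\text{ armed}}\pi(v)\|g_v-\phi\|_1 .
\end{aligned}$$
Now (8) proves the case $K=1$.

For general $K$, write $x=x_K$. We may assume $x>2$. If $K\le\sqrt x$, the claim follows from $\mathcal E_K\le\mathcal E_1$ and $x_1\ge\sqrt x$.

Otherwise apply Steps 1–4 with $K_0=K/\sqrt x\in[1,N]$, for which $x_{K_0}=\sqrt x$. The set $J=\{j:\phi(j)>\sqrt x\,\phi'(j)\}$ satisfies
$$\sum_v\pi(v)g_v(J)=\phi'(J)\le x^{-1/2},\qquad f^K_{\phi'}(g)\le f^{K_0}_\phi(g)+g(J).$$
By (7), the independence of the armed set, and (8),
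$$\mathbb E\,\mathcal E_K(M')\le C\,\mathbb E\sum_{v\text{ armed}}\pi(v)f^K_{\phi'}(g_v)\le\frac C{\log(2+\sqrt x)}+\frac C{\sqrt x}.$$
This is at most $C/\log(2+x)$ after enlarging $C$. ∎

## Appendix D: Proof of Theorem 3(b)

Constants in this appendix are absolute. Take an $n$-node graph from a family of 3-regular expanders, whose second adjacency eigenvalues are bounded away from $3$ [24].

The mean layer is $\bar A=\mathbb E\hat A_1=\alpha I+\beta A$, where $\alpha,\beta$ depend only on $p$ and tend to $1/4$ as $p\to0$. Its top eigenvalue is $\bar a=\alpha+3\beta$, with a constant eigenvector. For small $p$, its other eigenvalues have absolute value at most $\bar a-c$.

Write $\mathbb E[\hat A_1\otimes\hat A_1]=\bar A\otimes\bar A+\Sigma$. The entries of the symmetric matrix $\Sigma$ are covariances of size $O(p)$. Each row has at most $16$ nonzero entries, and row $(v,v')$ vanishes unless $v$ and $v'$ are within distance $3$. For the constant unit vector $\Psi\in\mathbb R^{n^2}$, it follows that
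$$\|\Sigma\|_2\le Cp,\qquad |\langle\Psi,\Sigma\Psi\rangle|\le C/n,\qquad\|\Sigma\Psi\|\le C/\sqrt n .$$
Consider a unit vector whose component orthogonal to $\Psi$ has norm $y$. For small $p$, the quadratic form of $\mathbb E[\hat A_1\otimes\hat A_1]$ on this vector is at most
$$\bar a^2-cy^2+C/n+2Cy/\sqrt n+Cpy^2\le\bar a^2+C'/n .$$
The matrix is entrywise nonnegative, so this also bounds its operator norm. Hence
$$\mathbb EZ_L=n\bar a^L,\qquad \mathbb EZ_L^2\le n^2(\bar a^2+C'/n)^L\le2(\mathbb EZ_L)^2\quad\text{for }L\le cn .$$

Let $G$ consist of $r=24K$ disjoint copies, and let $m_i$ be the fraction of the mass in copy $i$. By Chebyshev's inequality, the total mass is below half its mean with probability at most $4/r$. On the complementary event, the second moment bound shows that $\sum_im_i^2$ contributes at most $8/r$ to its expectation. Thus $\mathbb E\sum_im_i^2\le12/r$.

Each influence distribution is supported in one copy, so $\mathcal E_K\ge1-K\sum_im_i^2$. Its expectation is at least $1/2$. Since $n=N/(24K)$, the claim follows. ∎

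## Appendix E: Proof of Theorem 4

Since $L=O(\log N)$, a column of $M_L$ has the same law on a large torus as on $\mathbb Z^d$. On $\mathbb Z^d$, let $Y_l\in[5^{-l},1]$ be the largest entry of column $0$ of $M_l$. Let $\bar a$ be the expected column sum of one layer. Then $\mathbb EY_l\le\bar a^l$.

**Step 1: The second moment grows faster.** For a frequency $\omega\in[-\pi,\pi]^d$, the field
$$\zeta_v(\omega)=\sum_u\hat A_1(u,v)e^{-\mathrm i\omega\cdot(u-v)}$$
is stationary and has finite range of dependence. Its mean $a(\omega)$ is real and smooth, with $|a(\omega)|\le a(0)=\bar a$.

For finitely supported $f$, the Fourier transform of $\hat A_1f$ is $\sum_vf(v)e^{-\mathrm i\omega\cdot v}\zeta_v(\omega)$. Let $x_l(\omega)$ be the expected squared modulus of the Fourier transform of column $0$ of $M_l$. Separating mean and covariance gives $x_0=1$ and
$$x_{l+1}(\omega)=a(\omega)^2x_l(\omega)+\int S(\omega,\omega')x_l(\omega')\,d\omega'.\tag{9}$$
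Here $d\omega'$ is normalized Lebesgue measure, and $S(\omega,\omega')$ is the spectral density of the centered field $\zeta(\omega)$ at $\omega'-\omega$. It is nonnegative and continuous.

On a large torus, $S(0,0)=\operatorname{Var}(\mathbf 1^\top\hat A_1\mathbf 1)/N$. This is positive, because $\mathbf 1^\top\hat A_1\mathbf 1$ equals $N$ for the empty mask and $N-\frac53+\frac4{\sqrt6}\ne N$ for a single two-edge path. Thus $S\ge s_0>0$ on $O\times O$ for some neighborhood $O$ of $0$.

We have $\bar a^2-a(\omega)^2\le C|\omega|^2$, and $|\omega|^{-2}$ is not integrable at $0$ when $d\le2$. We can therefore choose $\Lambda>\bar a^2$ so that $h=\mathbf 1_O/(\Lambda-a^2)$ satisfies $s_0\int h\ge1$. The positive operator in (9) maps $h$ to a function that is at least $a^2h+\mathbf 1_O=\Lambda h$. Since $h$ is bounded, $x_l\ge c\Lambda^lh$.

Parseval's identity now gives $\mathbb EY_l^2\ge c\Lambda^l(2l+1)^{-d}$. Put $\gamma=\frac14\log(\Lambda/\bar a^2)>0$. For every sufficiently large $T$, the function $\psi(\theta)=\log\mathbb EY_T^\theta$ satisfies
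$$\tfrac12\psi(2)-\psi(1)\ge\gamma T.\tag{10}$$

**Step 2: Choice of a moment.** Fix $A>1/(2\gamma)$ and such a $T$. Define
$$F(\theta)=\frac{1+(A/T)\psi(\theta)}\theta,\qquad I(\theta)=\theta\psi'(\theta)-\psi(\theta).$$
By (10), $Y_T$ is not constant and $F(1)<F(2)$. The function $\theta^2F'(\theta)=(A/T)I(\theta)-1$ increases strictly from $-1$, so it vanishes at some $\theta_*\in(0,2)$. At this point,
$$I(\theta_*)=T/A,\qquad F(\theta_*)=(A/T)\psi'(\theta_*).$$
Since $|\log Y_T|\le T\log5$, we have $\psi''\le CT^2$. Hence $I(\theta)\le CT^2\theta^2$, and $\theta_*\ge c/\sqrt{AT}$.

Let $j=\lfloor L/T\rfloor$. The last $L-jT$ layers cannot increase the Frobenius norm, and they reduce the largest entry by at most a factor $5^T$. It therefore suffices to bound these two quantities for $M_{jT}$.

**Step 3: A lower bound on the operator norm.** Follow a largest entry through successive groups of $T$ layers. By translation invariance and independence, $\log Y_{jT}$ dominates a sum of $j$ independent copies of $\log Y_T$. For $0<\theta<\theta_*$, Cramér's theorem gives
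$$\mathbb P\big(\log Y_{jT}\ge j\psi'(\theta)\big)\ge N^{-(A/T)I(\theta)-o(1)},$$
and $(A/T)I(\theta)<1$.

Columns at mutual distance greater than $2L+2$ are independent, and we can choose $N^{1-o(1)}$ of them. With probability tending to one, one of them reaches this level. Letting $\theta\uparrow\theta_*$ gives, in probability,
$$\log_N\|M_L\|_2\ge F(\theta_*)-o(1).$$

**Step 4: An upper bound on the Frobenius norm.** Put $J=(2T+1)^d$ and $Q_i=\mathbb E\sum_vM_{iT}(v,0)^{\theta_*}$. Each row and column of a $T$-layer product has at most $J$ nonzero entries. Since $\theta_*\le2$,
$$Q_1\le Je^{\psi(\theta_*)},\qquad Q_{i+1}\le JQ_1Q_i .$$
Also $\|M\|_F^{\theta_*}\le\sum_{u,v}M(u,v)^{\theta_*}$, so
$$\mathbb E\|M_{jT}\|_F^{\theta_*}\le N\big(J^2e^{\psi(\theta_*)}\big)^j .$$
By Markov's inequality, in probability,
$$\log_N\|M_L\|_F\le F(\theta_*)+\frac{2A\log J}{T\theta_*}+o(1).$$

Together with Step 3, this gives $0\le\log_N\operatorname{nr}(M_L)\le CA^{3/2}T^{-1/2}\log T+o(1)$ in probability. Since $T$ can be taken arbitrarily large, the theorem follows. ∎
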